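# The Limit of Fairness in Multi-Contract Peer-to-Peer Energy Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much fairness is compatible with stability in a bilateral peer-to-peer (P2P) energy market. We call a payoff $\theta$-fair if it takes every prosumer at least a fraction $\theta$ of the way from its worst to its best core payoff, where the players of the game are the prosumers. A single-contract market always has a $1/2$-fair core payoff. We prove that, for multi-contract markets with $N$ prosumers, the best worst-case guarantee is $(1+o(1))/N$. Our example has one common bid, one common cost and polynomially many energy packets. With product differentiation, we show that, up to scale, any packing polytope with integer data is the set of stable payoffs of a group of buyers. Finally, we consider two remedies: a subsidy and, in markets without differentiation, a bound on the number of packets per prosumer. Each restores a guarantee that is independent of $N$ and necessarily degrades polynomially in its parameter.

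## I. Introduction

Local energy markets let prosumers trade directly and choose their own prices. Since participation is voluntary, no group of prosumers should gain by leaving the market. Many prices can meet this requirement, and a market that selects some participant's worst stable price is hard for that participant to accept.

In [1], Raja and Grammatico model P2P trading as an assignment game. They propose a single-contract market, and a multi-contract market in which each energy packet is a separate agent. They pursue fairness by negotiating toward the interior of the core, away from its buyer-optimal and seller-optimal points. They also observe that allowing multiple contracts need not benefit every prosumer, and attribute this to the choice of the core payoff. Here we ask how much a better choice could guarantee.

*Market design*: The two extreme points are due to Shapley and Shubik [2]. Their midpoint, Thompson's fair division point [3], places every agent halfway between its worst and best stable payoff. Once prosumers hold several packets, the game among the prosumers is the transportation game of Sánchez-Soriano, López and García-Jurado [4]. Its core contains the competitive payoffs [5] produced by the packet market, and can be larger. It contains the outcome of every mechanism that distributes exactly the optimal surplus and that no group of prosumers can block.

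The halfway guarantee is known to survive in special cases. In [6], Sotomayor obtains a best payoff for each side when one side has unit capacities, and in [7], Atay, Núñez and Solymosi study the resulting midpoint. In [8], Vazirani obtains both extreme points when all capacities are equal. In general many-to-many markets, the core need not be a lattice [6], [7]. Testing core membership is co-NP-hard [9], and the authors of [10] compute equitable payoffs within the competitive ones. These works do not measure how far a market can be from having a best payoff for each side. To our knowledge, no earlier example excluded a constant guarantee. Table I summarizes the comparison.

**Table I.** Fairness guarantees in two-sided markets

| Features | [2], [3] | [6], [7] | [8] | This paper |
|---|---|---|---|---|
| Several contracts on both sides | × | × | ✓ | ✓ |
| Unequal capacities | × | ✓ | × | ✓ |
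| Each side always has a best payoff | ✓ | ✓ | ✓ | × |
| Worst-case fairness level | $1/2$ | $1/2$ | $1/2$ | $(1+o(1))/N$ |

Our main example is a glove market [11] with two commodities, demand and supply. With arbitrarily many commodities, every nonnegative totally balanced game is a glove market [12], so the restriction to two is the difficulty. We draw on three earlier ideas. Exactly balanced coalitions force linear equations on core payoffs, as in Rosenmüller [13]. Equations with coefficients $0,\pm1$ can force very large numbers, as in Håstad [14] and Alon and Vũ [15]. Redundant copies can keep errors from accumulating, as in von Neumann [16].

*Contribution*:

- We construct markets without product differentiation in which $N-O(\log N)$ buyers compete for one fixed amount of surplus. This gives the optimal fairness guarantee, including its leading constant (Theorem 1);
- We show that, with unit surpluses in $\{0,1\}$, the stable payoffs of a group of buyers can form any packing polytope with integer data, up to scale (Theorem 2);
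- We give polynomial upper and lower bounds on the fairness recovered by a subsidy and, without differentiation, by coarse packets (Theorem 3).

*Notation and definitions*: For a vector $x$ and an index set $C$, $x(C):=\sum_{i\in C}x_i$. For $y\in\mathbb R$, $y^+:=\max\{y,0\}$. A *sign vector* has entries in $\{-1,0,1\}$, and $e_i$ is the $i$-th unit vector.

## II. Background on Coalitional Games and Fair Payoffs

### A. Coalitional games

A coalitional game consists of a set $\mathcal I$ of $N$ agents and a function $v:2^{\mathcal I}\to\mathbb R$ with $v(\varnothing)=0$.

**Definition 1 (Core).** The core is
$$\mathcal C:=\{x\in\mathbb R^{\mathcal I}\mid x(\mathcal I)=v(\mathcal I),\ x(C)\ge v(C)\ \ \forall C\subseteq\mathcal I\}.$$
Its elements are called *stable*. A payoff is *$\varepsilon$-subsidized* if $x(C)\ge v(C)$ for all $C$ and $x(\mathcal I)\le(1+\varepsilon)v(\mathcal I)$. □

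Every stable payoff satisfies
$$x_i\le v(\mathcal I)-v(\mathcal I\setminus\{i\}).\tag{1}$$

### B. Fair payoffs

Fairness in [1] is qualitative. We quantify it by normalizing each agent's range of payoffs, in the manner of Kalai and Smorodinsky [17].

**Definition 2 (Fairness level).** Let $\mathcal C\ne\varnothing$, and let $\underline x_i$ and $\overline x_i$ be the minimum and maximum of $x_i$ over $\mathcal C$. A payoff $x$ is *$\theta$-fair* if
$$x_i\ge \underline x_i+\theta(\overline x_i-\underline x_i)\qquad\forall i\in\mathcal I.$$
The fairness level $\Theta$ of the game is the largest $\theta\in[0,1]$ for which a stable $\theta$-fair payoff exists. □

**Remark 1 (Averaging).** Suppose that a list of $m$ stable payoffs contains, for each agent $i$, one with $x_i=\overline x_i$. The average of the list is stable and $1/m$-fair. In particular, $\Theta\ge 1/N$ in every game with a non-empty core. □

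## III. P2P Market as a Transportation Game

### A. Modelling

We use the market data of [1]. Buyer $i$ has demand $d_i>0$ and bids $\alpha_{i,j}p_i$ per unit to seller $j$, who has supply $s_j>0$ and unit cost $c_j$. A unit traded between them generates the surplus $w_{i,j}:=(\alpha_{i,j}p_i-c_j)^+$. Integer quantities count packets. We write $d(C)$ and $s(C)$ for the total demand and supply of a coalition $C$.

Our examples use only $w_{i,j}\in\{0,1\}$. They meet the tariff conditions of [1]: take a common cost $c$ strictly between the grid prices $g_{\rm b}$ and $g_{\rm s}$, bids in $\{c,g_{\rm s}\}$, and $g_{\rm s}-c$ as the unit of money.

### B. Single-contract market

With one contract per prosumer, the market is the assignment game with pair values $w_{i,j}\min\{d_i,s_j\}$. By [2], its core contains a payoff that is best for all buyers and one that is best for all sellers. Hence $\Theta\ge1/2$ by Remark 1, with equality for a single profitable pair.

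### C. Multi-contract market

With any number of contracts, a coalition $C$ of prosumers has the value
$$v(C):=\max_{f\ge0}\Big\{\sum_{i,j}w_{i,j}f_{i,j}\ \Big|\ \sum_j f_{i,j}\le d_i,\ \sum_i f_{i,j}\le s_j\Big\},\tag{2}$$
where $i$ and $j$ range over the buyers and sellers in $C$. This game has a non-empty core [4], [5]. From now on, stability and fairness refer to (2). Let $\Theta_N$ be the infimum of $\Theta$ over all such markets with $N$ prosumers.

**Definition 3 (Homogeneous market).** A market is *homogeneous* if $w_{i,j}=1$ for all $i,j$, so that $v(C)=\min\{d(C),s(C)\}$. □

**Remark 2 (Packet market).** For integer quantities, (2) has an integer optimal solution, so the packets owned by $C$ are worth $v(C)$ in the packet game of [1]. Summing a core payoff of that game over each prosumer's packets thus gives a stable payoff. However, this guarantees no positive fairness level. Take a homogeneous market with one buyer of demand 2 and one seller of supply 1. Every nonnegative split of the surplus is stable in (2). In the packet game, the buyer's two packets compete with each other, and by (1) both receive zero. □

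## IV. Limits of Stable Solution Mechanisms

### A. Main results

Remark 2 suggests negotiating over the whole core of (2) to recover the halfway guarantee. Our main result shows that no such mechanism can asymptotically beat Remark 1.

**Theorem 1 (Optimal fairness guarantee).** There is a constant $\kappa$ such that, for every sufficiently large $N$, there is a homogeneous market with $N$ prosumers and integer quantities at most $N^\kappa$ with the following property. It contains a set $A$ of $k\ge N-\kappa\log N$ buyers, all with the same demand $G\ge2k^2$, such that

(i) every stable payoff satisfies $x(A)\le G$;

(ii) the zero vector on $A$, and every vector on $A$ with entries at least $2$ and sum $G$, extends to a stable payoff.

This market has $\Theta\le1/(k-1)$. Consequently,
$$\frac1N\le\Theta_N\le\frac1{N-\kappa\log N-1}.\qquad\square$$

Each buyer in $A$ can thus obtain almost the entire surplus of its purchase in some stable outcome. Yet in every stable outcome, these buyers keep on average at most a fraction $1/k$ of that surplus.

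With product differentiation, the conflict among buyers can take any packing shape.

**Theorem 2 (Arbitrary conflicts among buyers).** Let
$$P=\Big\{y\in\mathbb R_{\ge0}^k\ \Big|\ \sum_{\ell=1}^k m_{j,\ell}\,y_\ell\le\eta_j,\ \ j=1,\dots,r\Big\},$$
where $[m_{j,\ell}]$ is a nonnegative integer matrix with no zero column and the $\eta_j$ are positive integers. Put $\mu:=\max m_{j,\ell}$ and $\bar\eta:=\max\eta_j$. There are a number $G>0$ and a market with $w_{i,j}\in\{0,1\}$ whose core, projected on the payoffs of $k$ designated buyers, is exactly $GP$. The market has $O(k\mu+r\log(2k\mu r))$ prosumers and integer quantities at most $\bar\eta(2k\mu r)^{O(1)}$. □

In a single-contract market, such a projection has a greatest element, so the only packing polytopes that can occur are boxes. Next, we quantify two remedies.

**Theorem 3 (Coarse packets and subsidies).** There is a constant $\gamma>0$ such that the following hold.

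(i) Every homogeneous market with integer quantities at most $b$ has $\Theta\ge1/(b^2+1)$. For every sufficiently large $b$, some such market has $\Theta\le b^{-\gamma}$.

(ii) For $\varepsilon\in(0,1]$, every market has an $\varepsilon$-subsidized payoff that is $\varepsilon/2$-fair. For every sufficiently small $\varepsilon>0$, some homogeneous market has no $\varepsilon$-subsidized payoff that is $\varepsilon^\gamma$-fair. □

In (ii), the ranges in Definition 2 remain those of the unsubsidized core. All proofs are in the Appendix.

### B. Technical discussion

In Theorem 1, the buyers in $A$ are served by one seller. That seller could instead trade with a coalition drawn from $O(\log N)$ auxiliary prosumers. Any such coalition has either very little spare demand or enough to absorb the seller's entire supply. Stability caps the payoff of one coalition of the second kind, so the seller can credibly threaten to replace all of $A$. This limits the total discount it grants. There is no equally cheap threat against a single buyer, so the discount can be divided almost arbitrarily.

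The bound concerns the core itself. It therefore applies to every stable selection rule, whatever its information or computing power. By convexity, it also applies to the expected payoffs of randomized rules. The payoffs in Theorem 1(ii) need no side payments, since they arise from bilateral prices between cost and bid. The example also persists on an open set of real quantities (Remark 3).

Our results do not contradict the convergence claim of [1], which concerns the packet game. Nor do they exclude other notions of fairness, such as equal treatment of identical buyers.

## V. Numerical Illustration

The proof of Theorem 1 works for any $k\ge2$ and $G=2^L-1\ge2k^2$, and uses at most $k+88(L+1)$ prosumers. Table II evaluates these bounds directly, without simulation. Recall that $N\Theta\ge1$ in every market.

**Table II.** Size and fairness level of the construction

| $k$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
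|---|---|---|---|---|
| $L$ | 21 | 28 | 35 | 41 |
| $N$ at most | 2,936 | 12,552 | 103,168 | 1,003,696 |
| $N\Theta$ at most | 2.94 | 1.26 | 1.032 | 1.004 |

The exponent $\kappa$ is large and we have not optimized it. These markets establish a worst-case limit and are not meant to represent residential data.

## VI. Conclusion

We have shown that allowing multiple contracts lowers the worst-case fairness level of a stable P2P market from $1/2$ to $(1+o(1))/N$, even with identical bids and identical costs. In this respect, a multi-contract market is asymptotically no better than an arbitrary game with a non-empty core.

The exact exponents in Theorem 3 remain open. It is also open whether a bound on the packets per prosumer gives a guarantee independent of $N$ under product differentiation.

## Appendix

We first rewrite the stability conditions. For a payoff $x$, put $z_i:=x_i$ for buyers and $z_j:=x_j-s_j$ for sellers. Let $q(C):=d(C)-s(C)$ and $\Delta:=q(\mathcal I)$.

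**Lemma 1 (Reduced form).** In a homogeneous market with $\Delta\ge0$, we have $x(\mathcal I)=v(\mathcal I)+z(\mathcal I)$, and the inequalities $x(C)\ge v(C)$ are equivalent to
$$z(C)\ge\min\{q(C),0\}\qquad\forall C\subseteq\mathcal I.\tag{3}$$
If (3) holds and $z(\mathcal I)\le\sigma$, then
$$z(C)\le\sigma+(q(C)-\Delta)^+\qquad\forall C\subseteq\mathcal I.\tag{4}$$

*Proof.* The first two claims follow from $v(C)=s(C)+\min\{q(C),0\}$. For (4), apply (3) to $\mathcal I\setminus C$. ∎

The next lemma supplies the auxiliary quantities. A signed sum of value $G$ is generated by signed sums of values $0$ and $1$, although no signed sum lies strictly between $1$ and $G$.

**Lemma 2 (Signed sums with a gap).** Let $L\ge2$ and $G=2^L-1$. There are $n\le44L+43$ and a vector $a$ of $n$ positive integers, each at most $2^{O(L)}$, such that

(i) every sign vector $t$ satisfies $|a^\top t|\le1$ or $|a^\top t|\ge G$;

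(ii) there are sign vectors $u,t^*,t^1,\dots,t^p$ with $a^\top u=1$, $a^\top t^*=G$ and $a^\top t^\nu=0$ for all $\nu$, such that
$$t^*=Gu+\sum_\nu\rho_\nu t^\nu,\qquad\rho_\nu\ge0,\qquad\sum_\nu\rho_\nu\le18G.\tag{5}$$

*Proof.* *Step 1: Doubling with error correction.* Take $m=8(L+1)$ variables $\xi_{l,i}$, with levels $l=0,\dots,L$ and $i=1,\dots,8$. Let $F$ be the matrix whose rows are the following linear forms, starting with $\xi_{0,1}$:

- (F1) $\xi_{0,1}$; the forms $\xi_{l,1}-\xi_{l-1,1}-\xi_{l-1,2}$ for $l\ge1$; and the forms $\xi_{l,i}-\xi_{l,1}$ for all $l$ and $i\ge2$;
- (F2) $\sum_{i\in U}\xi_{l,i}-\sum_{i\notin U}\xi_{l,i}$, for all $l$ and all 35 four-element sets $U\subset\{1,\dots,8\}$ containing $1$;
- (F3) $\sum_{i=1}^8\xi_{l-1,i}-\sum_{i=1}^4\xi_{l,i}$, for $l\ge1$.

The matrix $F$ has $n=44L+43$ rows and entries in $\{-1,0,1\}$. We claim that
$$\xi\in\mathbb Z^m,\ \|F\xi\|_\infty\le1\quad\Longrightarrow\quad\xi_{L,1}\in2^L\mathbb Z+\{-1,0,1\}.\tag{6}$$
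Sort the entries of level $l$ as $y_1\ge\dots\ge y_8$. By (F2),
$$(y_1-y_8)+(y_2-y_7)+(y_3-y_6)+(y_4-y_5)\le1.$$
The four terms are nonincreasing nonnegative integers. Hence $y_2=\dots=y_7=:\beta_l$, and $\sum_i|\xi_{l,i}-\beta_l|=y_1-y_8\le1$. Now (F3) gives $|8\beta_{l-1}-4\beta_l|\le3$, which forces $\beta_l=2\beta_{l-1}$. Thus $\beta_L=2^L\beta_0$, proving (6).

*Step 2: Choice of $a$.* Let $F'$ consist of the $m$ rows (F1), and $F''$ of the remaining rows. Split $t\in\mathbb Z^n$ accordingly as $(t',t'')$. In lexicographic order, $F'$ is triangular with unit diagonal. Therefore
$$\xi(t):=(F')^{-1}t',\qquad R(t):=t''-F''\xi(t)$$
are integer linear maps, and $R(t)=0$ exactly when $t=F\xi(t)$.

For a sign vector $t$, the numbers $M_l:=\max_i|\xi(t)_{l,i}|$ satisfy $M_0\le2$ and $M_l\le2M_{l-1}+2$. Hence $\|\xi(t)\|_\infty<4\cdot2^L$.

Draw $\omega$ uniformly from $\{1,\dots,3^n\}^{n-m}$. It is orthogonal to a given nonzero vector with probability at most $3^{-n}$. Fewer than $3^n$ sign vectors have $R(t)\ne0$, so we can fix $\omega$ with $\omega^\top R(t)\ne0$ for all of them. Define $a\in\mathbb Z^n$ by
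$$a^\top t:=\xi(t)_{L,1}+5\cdot2^L\,\omega^\top R(t).$$
Evaluating at $t=e_i$ gives $|a_i|\le2^{O(L)}$. If a sign vector has $R(t)\neq0$, then $|a^\top t|>2^L$. If $R(t)=0$, then $a^\top t=\xi(t)_{L,1}$ and (6) applies. This proves (i).

*Step 3: The identity.* By construction, $a^\top F\xi=\xi_{L,1}$. Let $u$ be the column of $F$ indexed by $(L,1)$, and let the $t^\nu$ be the other columns. Then $a^\top u=1$ and $a^\top t^\nu=0$.

The vector with entries $\xi_{l,i}=2^l$ satisfies $F\xi=e_1$. Since $u_1=0$, the vector $t^*:=e_1-u$ is a sign vector. It satisfies (5), with $\rho_\nu=2^l$ for a column of level $l$. These coefficients sum to $15G+7\le18G$, and (5) gives $a^\top t^*=G$.

Finally, wherever $a_i<0$, change the sign of coordinate $i$ in all the vectors, and delete the coordinates with $a_i=0$. Both properties are preserved. ∎

An *array at scale $h$* consists of $n$ buyer-seller pairs, where both members of pair $i$ have quantity $ha_i$. For a sign vector $t$, let $C(t)$ contain the buyers with $t_i=1$ and the sellers with $t_i=-1$, so that $q(C(t))=h\,a^\top t$. Conversely, any coalition determines a sign vector, whose $i$-th entry is its number of buyers minus its number of sellers from pair $i$.

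**Lemma 3 (Payoff cap).** Let a homogeneous market contain an array at scale $h$ and have $\Delta=h-\eta$, where $0<\eta\le h$. If $z$ satisfies (3) and $z(\mathcal I)\le\sigma$, then
$$z(C(t^*))\le G(\eta+20\sigma).$$

*Proof.* Let $\zeta_i$ be the $z$-value of buyer $i$ of the array, and $\pi_i$ the total $z$-value of pair $i$. By (3), $\pi_i\ge0$, and by (4), $\sum_i\pi_i\le\sigma$. Since $z(C(t))=\zeta^\top t+\sum_{i:t_i=-1}\pi_i$,
$$\zeta^\top t\le z(C(t))\le\zeta^\top t+\sigma.$$
Together with (4), this gives $\zeta^\top t^\nu\le\sigma$ and $\zeta^\top u\le\eta+\sigma$. By (5),
$$z(C(t^*))\le G(\eta+\sigma)+18G\sigma+\sigma\le G(\eta+20\sigma).\qquad∎$$

We can now prove the theorems.

*Proof (Theorem 1).* Let $k\ge2$ and $G=2^L-1\ge2k^2$. The homogeneous market consists of

- the set $A$ of $k$ buyers, each with demand $G$;
- a seller $o$ with supply $kG$;
- an array at scale $k$;
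- a reserve buyer with demand $k-1$.

It has $k+2n+2$ prosumers and $\Delta=k-1$. For a given large $N$, choose the least $L$ with $G\ge2N^2$ and put $k=N-2n-2$. Then $k=N-O(\log N)$ and all quantities are $N^{O(1)}$.

(i): Let $z$ satisfy (3) and $z(\mathcal I)\le\sigma$. Both $A\cup\{o\}$ and $C(t^*)\cup\{o\}$ have $q=0$. Hence $x(A)+z_o\le\sigma$ by (4), and $z(C(t^*))+z_o\ge0$ by (3). Lemma 3 with $\eta=1$ yields
$$x(A)\le G(1+21\sigma).\tag{7}$$
Taking $\sigma=0$ proves (i).

(ii): The vector $z=0$ is stable and pays nothing to $A$. Now let $x$ on $A$ have entries at least $2$ and sum $G$. Extend it by setting $z_o=-G$, giving the reserve buyer $0$, and giving the buyer and seller of pair $i$ the $z$-values $a_i$ and $-a_i$. Then $z(\mathcal I)=0$.

Fix a coalition $C$ with sign vector $t$. Put $U:=C\cap A$ and $j:=|U|$. Let $\tau:=a^\top t-G$ if $o\in C$, and $\tau:=a^\top t$ otherwise. Then $\tau$ is an integer, and
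$$z(C)=\tau+x(U),\qquad q(C)\le k\tau+jG+k-1.$$
If $z(C)\ge0$, then (3) holds. Suppose that $z(C)<0$. To obtain $z(C)\ge q(C)$, it suffices to show that
$$(k-1)(\tau+1)+jG\le x(U).\tag{8}$$

- If $j=0$, then $\tau\le-1$, and (8) holds.
- If $j=k$, then $\tau+1\le-G$, so the left side is at most $G=x(U)$.
- If $1\le j\le k-1$, then $\tau<-2$. By Lemma 2(i), $\tau\le1-G$, whether or not $o\in C$. The left side is at most
$$(k-1)(2-G)+jG=2j+(k-1-j)(2-G)\le2j\le x(U).$$

This proves (ii).

Stable payoffs are nonnegative, so every $i\in A$ has $\underline x_i=0$. By (ii), $\overline x_i\ge G-2(k-1)\ge G(k-1)/k$. By (i), each stable payoff gives some $i\in A$ at most $G/k$. Hence $\Theta\le1/(k-1)$. Remark 1 gives the lower bound on $\Theta_N$. ∎

**Remark 3 (Perturbed quantities).** In this market, raise demands and lower supplies by arbitrary amounts with total $\delta<1$. Each $q(C)$ increases by at most $\delta$, so (3) becomes stronger and (i) persists. If $z$ was stable, then $(1-\delta)z$ is stable in the new market, because $(1-\delta)q(C)\ge q(C)+\delta$ whenever the original integer $q(C)$ is negative. Thus $\Theta\le1/((1-\delta)(k-1))$. □

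*Proof (Theorem 2).* Choose the least $L$ with $G=2^L-1\ge4k\mu r$. Put $h:=2k\mu\bar\eta$ and $D:=2G\bar\eta$. The market has $k$ blocks and $r$ pools:

- block $\ell$ has $\mu$ buyers, one of them designated, and $\mu$ sellers, all with quantity $D$;
- pool $j$ has an array at scale $h$ and a reserve buyer with demand $h-\eta_j$.

All buyer-seller pairs within a block or within a pool are linked. The first $m_{j,\ell}$ sellers of block $\ell$ are also linked to all buyers of pool $j$. Linked pairs have unit surplus $1$, and other pairs have $0$.

Let $W(C):=s(C)-v(C)$ be the supply that $C$ cannot sell over links. Since $W(\mathcal I)=0$, stability means that $z(\mathcal I)=0$ and $z(C)+W(C)\ge0$ for all $C$.

*The projection is contained in $GP$.* Let $z$ be stable. The blocks and pools partition $\mathcal I$ and each has $W=0$, so each has $z$-value zero. The same argument applies to any buyer-seller pair in a block and the rest of that block. Thus all buyers of block $\ell$ receive the same $y_\ell\ge0$, and all its sellers have $z$-value $-y_\ell$.

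Pool $j$ is a homogeneous market with excess demand $h-\eta_j$. By Lemma 3 with $\sigma=0$, its coalition $C(t^*)$ has $z$-value at most $G\eta_j$. This coalition has spare demand $hG=k\mu D$. Adding all block sellers linked to pool $j$ therefore leaves $W=0$. Stability gives $\sum_\ell m_{j,\ell}y_\ell\le G\eta_j$.

*The projection contains $GP$.* Let $y\in GP$. Since no column is zero, $y_\ell\le G\bar\eta=D/2$. Give the buyers and sellers of block $\ell$ the $z$-values $y_\ell$ and $-y_\ell$. In pool $j$, give the buyer and seller of pair $i$ the values $\eta_ja_i$ and $-\eta_ja_i$, and give the reserve buyer $0$. Then $z(\mathcal I)=0$.

Fix a coalition $C$. Let $\tau_j:=a^\top t$, where $t$ is its sign vector in pool $j$. Let $n_\ell$ be its number of sellers minus its number of buyers in block $\ell$. Define
$$J:=\{j\mid\tau_j\ge G\},\qquad o_\ell:=\sum_{j\in J}m_{j,\ell},\qquad E:=\sum_\ell(n_\ell-o_\ell)^+.$$
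By Lemma 2(i), $\tau_j\le1$ for $j\notin J$. Since $\sum_\ell o_\ell y_\ell\le G\sum_{j\in J}\eta_j$,
$$z(C)=\sum_j\eta_j\tau_j-\sum_\ell n_\ell y_\ell\ge\sum_{j\notin J}\eta_j\tau_j-\frac{ED}2.\tag{9}$$
Let $T_j$ be the supply minus the demand of $C$ in pool $j$. Then $T_j\ge-h\tau_j-(h-\eta_j)$, that is,
$$\eta_j\tau_j+T_j\ge-(h-\eta_j)(\tau_j+1).\tag{10}$$
For any set $Y$ of sellers in $C$, $W(C)$ is at least $s(Y)$ minus the demand of the buyers in $C$ linked to $Y$.

If $E=0$, let $Y$ be the sellers of $C$ in the pools with $\tau_j\le-1$. Then $W(C)\ge\sum_{j:\tau_j\le-1}T_j$, and (9), (10) give $z(C)+W(C)\ge0$.

If $E\ge1$, let $Y$ contain the sellers of $C$ in the pools outside $J$. In each block with $n_\ell>o_\ell$, add the sellers of $C$ that are linked to no pool in $J$, which omits at most $o_\ell$ sellers. All buyers linked to $Y$ lie in these pools and blocks, so $W(C)\ge ED+\sum_{j\notin J}T_j$. By (9) and (10),
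$$z(C)+W(C)\ge\frac{ED}2-2hr\ge\bar\eta\,(G-4k\mu r)\ge0.\qquad∎$$

*Proof (Theorem 3).* We take $\gamma:=1/(2\kappa+2)$.

(i): The game is symmetric in the two sides, so assume $\Delta\ge0$. The payoff with $z=0$ is stable. By (1), it is best for every seller and for every buyer with demand at most $\Delta$.

Fix a demand $d>\Delta$ shared by more than $b$ buyers. The total supply is at least $(b+1)d-\Delta>bd$, so there are at least $d$ sellers. Among any $d$ integers, some non-empty subset has a sum divisible by $d$. Hence some set of sellers has supply $jd$ with $1\le j\le b$. Together with any $j$ buyers of demand $d$, it forms a coalition with $q=0$. By (3) and (4), this coalition has $z$-value zero in every stable payoff. Exchanging one buyer for another shows that all buyers of demand $d$ are always paid equally, so one stable payoff is best for all of them.

Each of the $b$ possible demands thus requires at most $b$ further payoffs in the list of Remark 1. This gives $\Theta\ge1/(b^2+1)$. For the upper bound, Theorem 1 with $N=\lfloor b^{1/\kappa}\rfloor$ gives $\Theta\le2/N\le b^{-\gamma}$ for large $b$.

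(ii): Fix an optimal plan in (2) for $\mathcal I$, and let $y_i$ be the total surplus of the contracts involving prosumer $i$. Then $y(\mathcal I)=2v(\mathcal I)$. Deleting the contracts of $i$ leaves a feasible plan for $\mathcal I\setminus\{i\}$, so (1) gives $\overline x_i-\underline x_i\le\overline x_i\le y_i$. For any stable $x$, the payoff $x+\frac\varepsilon2y$ is therefore $\varepsilon$-subsidized and $\varepsilon/2$-fair.

For the upper bound, take the market of Theorem 1 with $N=\lfloor(21\varepsilon)^{-1/(\kappa+1)}\rfloor$. Since $v(\mathcal I)\le N^{\kappa+1}$, every $\varepsilon$-subsidized payoff satisfies (3) and $z(\mathcal I)\le1/21$. By (7), $x(A)\le2G$. Such a payoff can be $\theta$-fair only if $\theta\le2/(k-1)$, which is less than $\varepsilon^\gamma$ for small $\varepsilon$. ∎

## References

[1] A. A. Raja and S. Grammatico, "Bilateral peer-to-peer energy trading via coalitional games," arXiv:2301.12271, 2023.

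[2] L. S. Shapley and M. Shubik, "The assignment game I: The core," *Int. J. Game Theory*, vol. 1, 1971.

[3] G. L. Thompson, "Auctions and market games," in *Essays in Game Theory and Mathematical Economics in Honor of Oskar Morgenstern*, 1981.

[4] J. Sánchez-Soriano, M. A. López, and I. García-Jurado, "On the core of transportation games," *Math. Social Sci.*, vol. 41, 2001.

[5] G. Owen, "On the core of linear production games," *Math. Program.*, vol. 9, 1975.

[6] M. Sotomayor, "A labor market with heterogeneous firms and workers," *Int. J. Game Theory*, vol. 31, 2002.

[7] A. Atay, M. Núñez, and T. Solymosi, "A many-to-one job market: More about the core and the competitive salaries," arXiv:2404.04847, 2024.

[8] V. V. Vazirani, "New characterizations of core imputations of matching and b-matching games," arXiv:2202.00619, 2022.

[9] R. R. Gangam, S. Taherijam, and V. V. Vazirani, "On the core of the b-matching game," arXiv:2502.01914, 2025.

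[10] R. R. Gangam, N. Garg, P. Shahkar, and V. V. Vazirani, "Equitable core imputations for max-flow, MST and b-matching games," arXiv:2403.06037, 2024.

[11] Y. Apartsin and R. Holzman, "The core and the bargaining set in glove-market games," *Int. J. Game Theory*, vol. 32, 2003.

[12] E. Kalai and E. Zemel, "Totally balanced games and games of flow," *Math. Oper. Res.*, vol. 7, 1982.

[13] J. Rosenmüller, "L.P.-games with sufficiently many players," *Int. J. Game Theory*, vol. 11, 1982.

[14] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[15] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, 1997.

[16] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.

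[17] E. Kalai and M. Smorodinsky, "Other solutions to Nash's bargaining problem," *Econometrica*, vol. 43, 1975.
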